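# On a Feasible Ergodic Method under Slater's Condition: The Worst-Case Cost of Reflections in Two and in Three Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The level set hypothesis of Iiduka's ergodic method holds whenever its nonexpansive mapping is a retraction onto the constraint set. We ask what it costs to compute such a retraction exactly from projections onto the individual constraints. Suppose that $m$ closed convex sets in a Hilbert space share a ball of radius $r$ whose center is within $\kappa r$ of the starting point, $\kappa\ge2$. For $m=2$, we prove that alternating reflections reach the intersection in $O(\kappa^2\log^{11}\kappa)$ steps, in any dimension. For each fixed $m\ge3$, the worst case of cyclic reflections over all dimensions is $e^{\Theta(\kappa)}$. A product space reduces every $m$ to the two-set case. This gives a parameter-free nonexpansive retraction, and hence an ergodic method with feasible iterates. For fixed $m\ge2$ and unrestricted dimension, the cost of the retraction is optimal up to the logarithmic factor among deterministic procedures that access the sets by projections.

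**Key words:** *ergodic algorithm, nonexpansive retraction, reflection, Peaceman–Rachford iteration, Slater's condition, oracle complexity*

**Mathematics Subject Classification:** *47H09, 47J25, 90C25, 90C60*

## 1 Introduction

This paper concerns the convex optimization problem over the fixed point set [19]. For a real Hilbert space $H$, a convex, Fréchet differentiable $f\colon H\to\mathbb R$, and a nonexpansive $T\colon H\to H$, the problem is to

$$\text{minimize } f(x)\ \text{ subject to } x\in C:=\mathrm{Fix}(T). \tag{1.1}$$

Extending a method of Bruck [6], Iiduka [10] proposed the iteration

$$x_{n+1}:=T(x_n-\lambda_n\nabla f(x_n)) \tag{1.2}$$

and proved weak convergence of its weighted means. Besides conditions on the steps and gradients, his theorem assumes that $f(x_n)\ge\min_C f$ for all large $n$. The sufficient condition offered in [10, Remark 3.3] is that $x_n\in C$ eventually. It is examined numerically there, first for an intersection of two balls with $T=(P_{C_1}+P_{C_2})/2$.

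For this kind of $T$ the hypothesis can fail. Take $H=\mathbb R$, $C_1=[0,2]$, $C_2=[-1,1]$, $f(x)=x$, $x_1=0$, and $0<\lambda_n\le1/2$. Then $x_{n+1}=(x_n-\lambda_n)/2<0=\min_Cf$ for every $n$. However, the ergodic method accepts any nonexpansive $T$, averaged or not, and the hypothesis is automatic when $T$ maps $H$ into $C$. We therefore ask:

*How many projections onto the sets $C_i$ are needed to evaluate a nonexpansive retraction onto $C_1\cap\dots\cap C_m$?*

Earlier work treats finite termination of feasibility methods. For finitely many half-spaces with a common interior point, the reflection method terminates by a theorem of Motzkin and Schoenberg [14]; see also [7]. For an affine subspace and a polyhedron in a Euclidean space, Bauschke, Dao, Noll and Phan [4], building on Spingarn [18], proved termination of the Douglas–Rachford method under Slater's condition. Further special pairs are treated in [3], and circumcentered methods in [9].

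For general convex sets, termination can be forced by lengthening each nonzero step by a preassigned amount [5, 11]. In particular, if the radius $r$ of a ball in $C$ is known, the perceptron argument [16] gives a feasible point after $\kappa^2$ corrections, where $\kappa r$ bounds the initial distance to the center. Such steps are discontinuous at the boundaries of the sets, so they are not nonexpansive.

Reflections $R_D:=2P_D-I$ are nonexpansive and need no parameter. Let $N_m(\kappa)$ be the least $n$ such that

$$(R_{C_m}\cdots R_{C_1})^n(y)\in C_1\cap\dots\cap C_m$$

whenever $C_1,\dots,C_m$ are closed convex subsets of a real Hilbert space, each contains the closed ball $B(c,r)$ with $r>0$, and $\|y-c\|\le\kappa r$. We know of no published estimate of its order of growth. Our main result (Theorem 3.3) implies that, as $\kappa\to\infty$,

$$N_2(\kappa)=\kappa^{2+o(1)},\qquad N_m(\kappa)=e^{\Theta(\kappa)}\quad\text{for each fixed } m\ge3 .$$

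The case $m=2$ is the Peaceman–Rachford iteration [13]. We apply it in Pierra's product space [17] and obtain, under Slater's condition, a retraction of polynomial cost for every $m$ (Theorem 3.2). We also show that, in high dimension, every deterministic procedure needs at least $\kappa^2-1$ projections in the worst case merely to find a feasible point.

Section 2 collects elementary facts about reflections. Section 3 gives the algorithm and proves the upper bounds. Section 4 constructs the examples that yield the lower bounds.

## 2 Preliminaries

### 2.1 Projections, Reflections, and Retractions

For a nonempty closed convex set $D\subset H$, the projection $p=P_D(y)$ is characterized by $p\in D$ and $\langle p-y,z-p\rangle\ge0$ for all $z\in D$. Both $P_D$ and $R_D$ are nonexpansive. If $D$ is a closed linear variety, then $R_D$ is an affine isometry with $R_D^2=I$. See [2] for these facts. A *retraction* onto $D$ is a mapping $H\to D$ that fixes every point of $D$. All constants implied by $O(\cdot)$ below are absolute.

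### 2.2 Orbits of Cyclic Reflections

Let $m\ge2$ and $\kappa\ge2$, and scale so that $r=1$. Suppose that $B(c,1)\subset\bigcap_iC_i$ and $\|y_0-c\|\le\kappa$. Reading the indices of the sets modulo $m$, put

$$y_{k+1}:=R_{C_{k+1}}(y_k),\qquad v_k:=y_{k+1}-y_k,\qquad p_k:=\tfrac12(y_k+y_{k+1})=P_{C_{k+1}}(y_k).$$

For $z\in C_{k+1}$,

$$\|y_k-z\|^2-\|y_{k+1}-z\|^2=2\langle v_k,z-p_k\rangle\ge0. \tag{2.1}$$

Minimizing over $z\in B(c,1)$ gives $\|v_k\|\le\langle v_k,c-p_k\rangle$. Hence $\sum_k\|v_k\|<\infty$, and $(y_k)$ and $(p_k)$ have a common limit in $\bigcap_iC_i$. *We take this limit as the origin*, and write

$$\rho_k:=\|y_k\|,\qquad L_k:=\sum_{j\ge k}\|v_j\|,\qquad u:=-c/\kappa .$$

Then $\|u\|\le1$, $\rho_0\le2\kappa$, and $(\rho_k)$ is nonincreasing. Also, $y_k\in\bigcap_iC_i$ if and only if $\rho_k=0$. Since $2L_k\le\|y_k-c\|^2-\|c\|^2\le2\kappa\rho_k$,

$$\rho_k\le L_k\le\kappa\rho_k. \tag{2.2}$$

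If $\rho_k\le1/2$, then $\|p_k\|\le1/2$, and so $\langle v_k,c\rangle\ge\|v_k\|/2$. Therefore

$$-\langle v_k,u\rangle\ge\frac{\|v_k\|}{2\kappa},\qquad\langle y_k,u\rangle\ge\frac{L_k}{2\kappa}\qquad(\rho_k\le1/2). \tag{2.3}$$

Taking $z=p_j$ in (2.1) gives

$$2\langle v_k,p_j\rangle\ge2\langle v_k,p_k\rangle=\rho_{k+1}^2-\rho_k^2\qquad(j\equiv k \bmod m). \tag{2.4}$$

We finally recall the argument of [8] for linear convergence. Each $C_i$ has a point within $t:=L_k-L_{k+m}$ of $y_k$. Thus $z:=(y_k+tc)/(1+t)$ lies in every $C_i$, and (2.1) gives $\rho_k\le2\|y_k-z\|\le2\kappa t$. By (2.2), $L_{k+m}\le(1-1/(2\kappa^2))L_k$. Consequently,

$$\rho_{k+h}\le\rho_k/2\qquad(k\ge0) \tag{2.5}$$

holds with $h:=m\lceil2\kappa^2\log(2\kappa)\rceil$.

## 3 Feasible Ergodic Method and the Number of Reflections

Our assumptions for the algorithm are the following.

(A1) $f\colon H\to\mathbb R$ is convex and Fréchet differentiable.

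(A2) $C=V\cap C_1\cap\dots\cap C_m$, where $m\ge1$, each $C_i$ is closed and convex, and $V$ is a closed linear variety (possibly $H$).

(A3) There are $c\in V$ and $r>0$ with $B(c,r)\subset C_i$ for all $i$.

(A4) $f$ attains its minimum $f^*$ over $C$.

The algorithm uses neither $c$ nor $r$.

**Algorithm 3.1** (Feasible ergodic algorithm). For $x\in H$, compute $T(x)$ as follows. Set $w_1=\dots=w_m:=x$, and repeat the *round*

$$w_i\leftarrow R_{C_i}(w_i)\ \ (\text{all } i),\qquad\bar w\leftarrow P_V\Big(\frac1m\sum_iw_i\Big),\qquad w_i\leftarrow2\bar w-w_i\ \ (\text{all } i).$$

Call a round *idle* if its first operation moves no $w_i$. After two consecutive idle rounds, return $T(x):=\bar w$.

Step 0. Take any $x_0\in H$, and set $x_1:=T(x_0)$ and $n:=1$.

Step 1. With $\lambda_n>0$, compute $x_{n+1}$ by (1.2), and put $z_n:=\sum_{i\le n}\lambda_ix_i/\sum_{i\le n}\lambda_i$. Increase $n$ by one and repeat Step 1.

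**Theorem 3.2.** *Under* (A2) *and* (A3), *the following hold.*

(a) [Cost] *If $\|x-c\|\le\kappa r$ with $\kappa\ge2$, then $T(x)$ is returned within $O(m\kappa^2\log^{11}(m\kappa))$ rounds.*

(b) [Retraction] *$T$ is a nonexpansive retraction of $H$ onto $C$.*

(c) [Feasibility and convergence] *Assume also* (A1), (A4), *$\sum\lambda_n=\infty$, $\sum\lambda_n^2<\infty$, and $M:=\sup_n\|\nabla f(x_n)\|<\infty$. Then $x_n,z_n\in C$ for all $n\ge1$, the number of rounds per iteration is bounded, and both sequences converge weakly to the same solution of* (1.1). *For every solution $x^*$,*

$$0\le f(z_n)-f^*\le\frac{\|x_1-x^*\|^2+M^2\sum_{i\le n}\lambda_i^2}{2\sum_{i\le n}\lambda_i}.$$

This rests on part (a) of our main theorem. Part (b) explains why the algorithm does not simply cycle through the sets.

**Theorem 3.3.** *There is an absolute constant $A$ such that, for all $\kappa\ge2$:*

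(a) [Two sets] $\ (\kappa^2-1)/2\le N_2(\kappa)\le A\kappa^2\log^{11}\kappa$.

(b) [Three or more sets] $\ A^{-1}e^{\kappa/A}\le N_m(\kappa)\le e^{Am^{3/2}\kappa}$ *for every $m\ge3$.*

*Proof of Theorem 3.2.* (a), (b) Give $H^m$ the inner product $m^{-1}\sum_i\langle\cdot,\cdot\rangle$, so that $\iota(x):=(x,\dots,x)$ is an isometry. Put $\mathbf C:=\prod_iC_i$, $\mathbf V:=\iota(V)$, and $U:=R_{\mathbf V}$. The state after $k$ rounds is $\mathbf w_k:=(UR_{\mathbf C})^k\iota(x)$. Since $U$ is an isometric involution,

$$(UR_{\mathbf C})^2=R_{U(\mathbf C)}R_{\mathbf C}.$$

The ball $B(\iota(c),r/\sqrt m)$ lies in $\mathbf C$ and is invariant under $U$. Hence $\mathbf w_k\in\mathbf C\cap U(\mathbf C)$ for $k=2N_2(\sqrt m\kappa)$. This membership is equivalent to the next two rounds being idle, so (a) follows from Theorem 3.3(a).

Once $\mathbf w_k\in\mathbf C\cap U(\mathbf C)$, the state alternates between $\mathbf w_k$ and $U\mathbf w_k$. Its projection onto $\mathbf V$ stays equal to $(\mathbf w_k+U\mathbf w_k)/2\in\mathbf C\cap\mathbf V=\iota(C)$. Thus $T(x)\in C$, and

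$$\iota(T(x))=P_{\mathbf V}(UR_{\mathbf C})^j\iota(x)\quad\text{for all large } j.$$

Using one $j$ for two given points shows that $T$ is nonexpansive. It clearly fixes each point of $C$.

(c) Given (b), the argument is standard [1, 6]. Feasibility follows from (b) and the convexity of $C$. With $\Delta_n:=f(x_n)-f^*\ge0$,

$$\|x_{n+1}-x^*\|^2\le\|x_n-\lambda_n\nabla f(x_n)-x^*\|^2\le\|x_n-x^*\|^2-2\lambda_n\Delta_n+M^2\lambda_n^2 .$$

Summation and Jensen's inequality give the stated estimate. It also follows that $\sum\lambda_n\Delta_n<\infty$, that $\|x_n-x^*\|$ converges, and that $T$ is evaluated only on a bounded set. The last fact and (a) bound the number of rounds.

Since $T(x_n)=x_n$, we have $\|x_{n+1}-x_n\|\le M\lambda_n$, and so $|\Delta_{n+1}-\Delta_n|\le M^2\lambda_n$. Therefore $\sum|\Delta_{n+1}^2-\Delta_n^2|<\infty$. Thus $\Delta_n$ converges, and its limit is $0$ because $\sum\lambda_n=\infty$. Every weak cluster point of $(x_n)$ is then a solution. Opial's lemma [2] gives weak convergence of $(x_n)$, and hence of $(z_n)$. □

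*Proof of Theorem 3.3.* The lower bounds are proved in Section 4. For the upper bounds we use the notation of Section 2.2.

We cut from the orbit many windows at widely separated scales. By (2.3), the rescaled windows all have a positive component along $u$. By (2.4), they cannot be too strongly correlated. Comparing these two facts bounds the number of windows. There are five steps.

**(I) Faster decay for $m=2$.** We claim that

$$\sum_{k\ge j}\rho_k^2\le4\rho_jL_j\qquad(j\ge0). \tag{3.1}$$

By shifting the orbit, we may take $j=0$. Sum (2.4) over the $\lfloor k/2\rfloor$ indices $j<k$ with the parity of $k$. The corresponding sum of the $2p_j$ is $\sum_{i<k}y_i$, with $y_0$ omitted when $k$ is odd. Hence

$$\sum_{i<k}\langle v_k,y_i\rangle+\rho_0\|v_k\|\ge\lfloor k/2\rfloor(\rho_{k+1}^2-\rho_k^2).$$

Now sum over $k$. All series converge absolutely by (2.5), and we get

$$\sum_{i\ge0}\langle y_{i+1},y_i\rangle\le\rho_0L_0+\sum_{i\ge1}\rho_{2i}^2\le\rho_0L_0+\frac12\sum_{i\ge0}\rho_i^2 .$$

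Since $\langle y_{i+1},y_i\rangle\ge\rho_i^2-\rho_0\|v_i\|$, (3.1) follows.

By (3.1) and (2.2), $(i+1)\rho_{j+i}^2\le4\kappa\rho_j^2$. So, when $m=2$, (2.5) holds with $h:=2\lceil8\kappa\rceil$, and we use this value from now on. For $m\ge3$ we keep the $h$ of Section 2.2.

**(II) Selection of windows.** Discard the first $h\lceil\log_2(4\kappa)\rceil$ steps, whose number is within both claimed bounds. We may then assume $\rho_0\le1/2$. Suppose that $\rho_{mN}>0$. Our task is to bound $N$.

Let $J$ be a positive integer, to be chosen later, and put $\Gamma:=36J^4$. For each $a\in\{0,m,\dots,m(N-1)\}$, let $d(a)$ maximize $d^\Gamma\rho_{a+d}$ over the integers $d\ge1$. The maximum exists by (2.5) and is positive. Put $E_d:=\{a+d:d(a)=d\}$. Then $N=\sum_d|E_d|$, and the elements of $E_d$ are congruent modulo $m$. For $n\in E_d$, we have $\rho_n>0$ and

$$\rho_{n+k}\le(1+k/d)^{-\Gamma}\rho_n\qquad(k>-d). \tag{3.2}$$

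If $d>h$, then (3.2) with $k=-h$, together with (2.5), gives $1-\Gamma h/d\le(1-h/d)^\Gamma\le1/2$. Thus $E_d$ is empty unless $d\le2h\Gamma$.

Fix $d$ with $E_d\neq\emptyset$, and define

$$\tau:=\max\{d/\Gamma,1/J\},\quad q:=e^{-1/\tau},\quad\delta:=1-q^2,\quad\ell:=\lceil\tau\rceil=\lceil d/\Gamma\rceil,$$

$$Q:=\lceil J\tau\rceil,\qquad k_0:=-3J(Q-1),\qquad k_1:=3JQ.$$

We have $\ell\le Q\le2J\tau$, $\tau\le2h$, and $\delta\ge1-q\ge1/(1+\tau)\ge1/(3h)$. Also, $|k|\le6J^2\tau$ for $k_0\le k\le k_1$.

Either $d=\Gamma\tau$, or $d<\Gamma\tau$ and $k_0=0$. In both cases (3.2) yields

$$\rho_{n+k}\le\big(1+k/(\Gamma\tau)\big)^{-\Gamma}\rho_n\qquad(n\in E_d,\ k\ge k_0). \tag{3.3}$$

For $k_0\le k\le k_1$, the number $x:=k/(\Gamma\tau)$ satisfies $\Gamma x^2\le1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\rho_{n+k}\le3q^k\rho_n$ in this range.

Choose greedily $n_1<\dots<n_W$ in $E_d$ with gaps at least $36J^2\tau$. Then

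$$|E_d|\le36J^2\ell\,W. \tag{3.4}$$

For $s<t$, (3.3) gives $\rho_{n_t}/\rho_{n_s}\le(1+J^{-2})^{-\Gamma}\le e^{-18J^2}$. Define the *windows*

$$\xi^s_k:=q^{-k}y_{n_s+k}/\rho_{n_s}\qquad(1\le s\le W,\ k_0\le k\le k_1).$$

They satisfy $\|\xi_0^s\|=1$ and $\|\xi^s_k\|\le3$. Let $s<t$, $k_0\le k,l<k_1$, and $k\equiv l \bmod m$. By (2.4),

$$\langle q\xi^t_{k+1}-\xi^t_k,\ q\xi^s_{l+1}+\xi^s_l\rangle=\frac{2\langle v_{n_t+k},p_{n_s+l}\rangle}{q^{k+l}\rho_{n_s}\rho_{n_t}}\ge-9q^{k-l}\frac{\rho_{n_t}}{\rho_{n_s}}\ge-9e^{-6J^2}=:-\varepsilon_0. \tag{3.5}$$

**(III) Sums of windows for $m=2$.** Assume that $3h\,4^J\varepsilon_0\le1$, so that $4^J\varepsilon_0\le\delta$. Define the Cesàro operator

$$(\mathcal A\xi)_k:=\frac1Q\sum_{i=0}^{Q-1}\xi_{k+2i}.$$

Let $0\le j\le J$, and let $\zeta$ be the sum of $2^j$ consecutive windows. We claim that

$$\|(\mathcal A^j\zeta)_k\|^2+\|(\mathcal A^j\zeta)_{k+1}\|^2\le G_j:=19(2+8/J)^j-1\qquad(k_0\le k<k_1-2Qj). \tag{3.6}$$

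This is clear for $j=0$. Let $j\ge1$, and assume it for $j-1$, with $G:=G_{j-1}$. Split $\zeta=\zeta'+\zeta''$ into the sums of the earlier and the later $2^{j-1}$ windows. Fix $k$ in the range of (3.6), and put

$$\alpha_i:=(\mathcal A^j\zeta')_{k+i},\qquad\beta_i:=(\mathcal A^j\zeta'')_{k+i}\qquad(i=0,1,2).$$

The induction hypothesis applies at the positions $k,\dots,k+2Q$. Convexity and telescoping therefore give

$$\|\alpha_0\|^2+\|\alpha_1\|^2\le G,\qquad\|\alpha_2\|\le\sqrt G,\qquad\|\alpha_2-\alpha_0\|\le2\sqrt G/Q,$$

and the same for $\beta$. Averaging (3.5) over $k,l$ and summing over $s,t$, we obtain

$$\langle q\beta_1-\beta_0,q\alpha_1+\alpha_0\rangle+\langle q\beta_2-\beta_1,q\alpha_2+\alpha_1\rangle\ge-2\cdot4^{j-1}\varepsilon_0\ge-\delta/2 .$$

Replace $\alpha_2,\beta_2$ by $\alpha_0,\beta_0$. This changes the left side by at most $8qG/Q$. After the replacement the mixed terms cancel, and the left side equals $-\delta(\langle\alpha_0,\beta_0\rangle+\langle\alpha_1,\beta_1\rangle)$. Since $Q\delta/q=2Q\sinh(1/\tau)\ge2J$,

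$$\langle\alpha_0,\beta_0\rangle+\langle\alpha_1,\beta_1\rangle\le4G/J+1/2 .$$

The left side of (3.6) is thus at most $2G+8G/J+1\le G_j$, which proves the claim. Note that $G_j\le19e^4\,2^j$.

**(IV) The upper bound in (a).** Let $n=n_s$ and $0\le i<\ell$. Then $-i\ge k_0$ and $q^i\ge1/3$, so $\rho_{n-i}\le9\rho_n$. By (3.1), $(i+1)\rho_n^2\le36\rho_nL_{n-i}$. Hence (2.3) gives

$$\langle\xi^s_{-i},u\rangle\ge\frac{i+1}{216\kappa}.$$

It also gives $\langle\xi^s_k,u\rangle\ge0$ for every $k$.

Let $j\le J$ with $2^j\le W$, and put $\zeta:=\xi^1+\dots+\xi^{2^j}$. The operator $\mathcal A^j$ averages shifts by amounts between $0$ and $2j(Q-1)$, and $-k_0-i\ge2J(Q-1)$ for $0\le i<\ell$. So in $\sum_{k=k_0}^0(\mathcal A^j\zeta)_k$, each such $\zeta_{-i}$ has coefficient $1$, and all other coefficients are nonnegative. Take the inner product with $u$, and use (3.6) and $1-k_0\le6J^2\ell$:

$$\frac{2^j\ell^2}{432\kappa}\le6J^2\ell\sqrt{19e^4\,2^j}.$$

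Thus $2^j\le A_1\kappa^2J^4/\ell^2$ for an absolute constant $A_1$.

Choose $J=O(\log\kappa)$ satisfying the assumption of (III) and $2^J>A_1\kappa^2J^4$. Then $j=J$ is impossible, so $W<2^J$. Taking $j=\lfloor\log_2W\rfloor$ gives $W\le2A_1\kappa^2J^4/\ell^2$. By (3.4), $|E_d|\le72A_1\kappa^2J^6/\ell$. Each value of $\ell$ comes from at most $\Gamma$ values of $d$. Therefore

$$N\le72A_1\kappa^2J^6\,\Gamma\sum_{\ell=1}^{2h}\frac1\ell=O(\kappa^2\log^{11}\kappa).$$

**(V) The upper bound in (b).** Let $m\ge3$. We now use (II) with $J:=\lceil A_2h^{10}\rceil$, where $A_2$ is a sufficiently large absolute constant. Put $\eta:=J^{-1/2}$. Since $h\ge m\kappa^2$,

$$h^4\eta\le A_2^{-1/2}/(m\kappa^2). \tag{3.7}$$

*Trimming a window.* Fix a window $\xi=\xi^s$. We choose $k_0\le k_-\le0<k_+\le k_1$ such that

$$q\|\xi_{k_\pm}\|\le\eta S,\qquad\text{where } S:=\sum_{k_-\le k<k_+}\|\xi_k\|\ge1.$$

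If some $k\in[1,k_1]$ has $\|\xi_k\|\le\eta$, take it as $k_+$. Otherwise take $k_+:=k_1$, which works because then $S\ge3J\eta=3/\eta$. If $Q\ge2$, choose $k_-\in[k_0,-1]$ in the same way. If $Q=1$, then $q=e^{-J}\le\eta$, and we take $k_-:=0$.

Below, sums over $k$ run over $k_-\le k<k_+$. By the triangle inequality and (3.7),

$$\sigma:=\sum_k\|q\xi_{k+1}-\xi_k\|\ge(1-q-\eta)S\ge\delta S/4 .$$

*Folding a window modulo $m$.* Give $H^m$ the usual sum inner product, index its coordinates modulo $m$, and let $(Z\alpha)_i:=\alpha_{i+1}$. Define $\alpha=\alpha^s$ and $\epsilon=\epsilon^s$ in $H^m$ by

$$\alpha_i:=\frac1\sigma\sum_{k\equiv i}\xi_k,\qquad q\alpha_{i+1}+\epsilon_i:=\frac1\sigma\sum_{k\equiv i}q\xi_{k+1}.$$

Then $\|\alpha\|\le4/\delta$. Only the two end terms contribute to $\epsilon$, so $\sum_i\|\epsilon_i\|\le8\eta/\delta\le24h\eta\le1/(4\kappa)$. The definition of $\sigma$ and (2.3) give

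$$\|qZ\alpha-\alpha+\epsilon\|\le1,\qquad-\sum_i\langle q\alpha_{i+1}-\alpha_i+\epsilon_i,u\rangle\ge\frac1{2\kappa}.$$

Consequently,

$$\|(qZ-I)\alpha\|\le2,\qquad\sum_i\langle\alpha_i,u\rangle\ge\frac1{4\kappa\delta}. \tag{3.8}$$

For $s<t$, sum (3.5) over all congruent pairs $k,l$ in the two trimmed windows:

$$\langle qZ\alpha^t-\alpha^t+\epsilon^t,\ qZ\alpha^s+\alpha^s+\epsilon^s\rangle\ge-16\varepsilon_0(k_1-k_0)^2/\delta^2=-O(h^4\eta).$$

Deleting $\epsilon^s$ and $\epsilon^t$ changes the left side by $O(h^2\eta)$. Put $K:=q(Z-Z^*)$, a skew operator of norm at most $2$. Expanding and using (3.7), we obtain

$$\langle(\delta I-K)\alpha^t,\alpha^s\rangle\le\frac1{32m\kappa^2}\qquad(s<t). \tag{3.9}$$

Write $\alpha^s=\mu_s\mathbf u+\phi^s+\psi^s$. Here $\mathbf u$ is the unit vector along $(u,\dots,u)$, $\phi^s$ is diagonal and orthogonal to $\mathbf u$, and $\psi^s$ is orthogonal to the diagonal. The shift $Z$ is the identity on the diagonal. On its orthogonal complement, the eigenvalues of $Z$ are $m$th roots of unity $z\ne1$, for which $|qz-1|\ge2/m$. So (3.8) and $\|\alpha^s\|\le4/\delta$ give

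$$\mu_s\ge\frac1{4\sqrt m\,\kappa\delta},\qquad\|\phi^s\|\le\frac4\delta,\qquad\|\psi^s\|\le m.$$

It follows from (3.9) that

$$\delta\langle\phi^t,\phi^s\rangle+\langle(\delta I-K)\psi^t,\psi^s\rangle\le-\frac1{32m\kappa^2\delta}\qquad(s<t). \tag{3.10}$$

*Summing against a logarithmic kernel.* Let $\omega(z):=\log^2(1-z)=\sum_l\omega_lz^l$. The coefficients $\omega_l=\sum_{i=1}^{l-1}1/(i(l-i))$ are nonnegative and square summable. On the unit circle, $\omega=(x+\mathrm iy)^2$ with $x,y$ real and $|y|\le\pi/2$. Hence

$$\operatorname{Re}\omega\ge-3,\qquad\delta\operatorname{Re}\omega-2|\operatorname{Im}\omega|\ge\delta x^2-2\pi|x|-\pi^2/4\ge-13/\delta .$$

Put $\hat\psi(\theta):=\sum_s\psi^se^{-\mathrm is\theta}$ in the complexification of $H^m$. The number $\langle K\hat\psi,\hat\psi\rangle$ is purely imaginary, with modulus at most $2\|\hat\psi\|^2$. By Parseval's identity,

$$\sum_{s<t}\omega_{t-s}\langle(\delta I-K)\psi^t,\psi^s\rangle=\operatorname{Re}\int_0^{2\pi}\omega(e^{\mathrm i\theta})\langle(\delta I-K)\hat\psi,\hat\psi\rangle\frac{d\theta}{2\pi}\ge-\frac{13m^2W}{\delta}.$$

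In the same way, $\delta\sum_{s<t}\omega_{t-s}\langle\phi^t,\phi^s\rangle\ge-48W/\delta$. Comparison with (3.10) gives

$$\sum_{s<t}\omega_{t-s}\le800m^3\kappa^2W.$$

For $W\ge4$, the left side is at least

$$\frac W2\sum_{l\le W/2}\omega_l\ge\frac W2\Big(\sum_{i\le W/4}\frac1i\Big)^2\ge\frac W2\log^2\frac W4 .$$

Therefore $W\le4\exp(40m^{3/2}\kappa)$. Sum (3.4) over $d\le2h\Gamma$. Since $h$, $J$, $\Gamma$, and $\ell$ are bounded by polynomials in $m\kappa$, we conclude that $N\le\exp(O(m^{3/2}\kappa))$. □

**Remark 3.4.** The two regimes differ because $Z=Z^*$ when $m=2$, so that $K$ vanishes. This is the cancellation used in Step (III). For $m\ge3$, the form $\langle K\cdot,\cdot\rangle$ measures the signed area swept out during one cycle, and Example 4.2 exploits it.

Combining the normal cone inequalities with a linear functional that is monotone along the orbit goes back to Spingarn [18]; see also [4]. The logarithm in Step (V) and Example 4.2 is related to the logarithmic growth of triangular truncation [12].

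## 4 Worst-Case Examples

We first consider arbitrary deterministic procedures. At each call, a procedure selects a point and one of two sets on the basis of the earlier answers, and receives the projection of that point onto that set. After $n$ calls it outputs a point. It may know $\kappa$ and $r$, but has no other information on the sets. We use a resisting oracle in the sense of [15].

**Example 4.1** (Two sets, any procedure). *Let $\dim H=\infty$ and $n+1<\kappa^2$. For every such procedure, there are polyhedra $C_1,C_2$ containing a ball $B(c,1)$ with $\|c\|\le\kappa$ such that the output is not in $C_1\cap C_2$.*

Choose $\theta>1$ with $\theta^2(n+1)\le\kappa^2$. Start with $C_1=C_2=H$, and let $D_i$ be the convex hull of the answers given so far for $C_i$. We shall maintain $D_i\subset C_i$ and $D_1\cap D_2=\emptyset$.

A point $p\notin D_i$ is *cut from $C_i$* as follows. Choose a continuous affine function $\varphi$ with $\varphi(p)<0$ and $\varphi\ge0$ on $D_i$, scaled so that $|\varphi|\le\theta-1$ on $B(0,\kappa+1)$. Choose a unit vector $g$ orthogonal to $p$, to $\nabla\varphi$, to all queries and answers so far (including the current query), and to the vectors $g$ and $\nabla\varphi$ of all earlier cuts. Add to $C_i$ the constraint

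$$\langle g,x\rangle+\varphi(x)\ge0 .$$

This removes $p$ and keeps $D_i$, so all earlier answers remain correct. After at most $n+1$ cuts, let $c$ be $\theta$ times the sum of the vectors $g$. Then $\|c\|\le\kappa$, and $B(c,1)$ satisfies every constraint.

Given a query $x$ for $C_i$, let $p$ be its projection onto the current $C_i$. If $p\in D_i$, answer $p$. Otherwise cut $p$ from $C_i$, and answer the projection $p'$ of $x$ onto the new $C_i$.

In the second case, $p'-x$ is a nonnegative combination of the gradients of the constraints active at $p'$. The new constraint has a positive coefficient, since otherwise $p'=p$. Hence $\langle p',g\rangle>0$. All earlier answers are orthogonal to $g$, so $D_1$ and $D_2$ remain disjoint.

Finally, the output lies outside some $D_i$, and we cut it from $C_i$. This proves the assertion.

Applied to alternating reflections started at $0$, the example gives $2N_2(\kappa)\ge\kappa^2-1$. It also shows that, for fixed $m\ge2$, the cost in Theorem 3.2(a) is optimal up to its logarithmic factor.

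**Example 4.2** (Three sets, cyclic reflections). *For every integer $N\ge2$, there are three polyhedra in a Euclidean space, a common ball $B(c,r)$, and a point $y_0$ with $\|y_0-c\|\le1344\,r\log(2N)$, such that the orbit points $y_0,\dots,y_{N-1}$ are all infeasible.*

Put $\Lambda:=\log(2N)$ and $\theta:=2\pi/3$. For $l\in\mathbb Z$, define

$$\gamma(l):=40\Lambda\,\mathbf 1_{\{l=0\}}+\Lambda+\int_{1/(2N)}^1\frac{\cos((\theta-t)l)}{t\sin(\theta-t)}\,dt .$$

Since $\sin(\theta-t)\ge1/2$ on $[0,1]$, we have $\gamma(l)\le3\Lambda$ for $l\ne0$, and $42\Lambda\le\gamma(0)\le43\Lambda$. The function $\gamma-\Lambda$ is positive definite. So there are vectors $\xi_0,\dots,\xi_N$ and a unit vector $u$ in a Euclidean space with

$$\langle\xi_k,\xi_j\rangle=\gamma(k-j),\qquad\langle\xi_k,u\rangle=\sqrt\Lambda .$$

Choose $q\in(1/2,1)$ with $\delta:=1-q^2=1/(6\Lambda)$. Set $y_k:=q^k\xi_k$, $v_k:=y_{k+1}-y_k$, and $p_k:=(y_k+y_{k+1})/2$. Define

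$$C_i:=\{z:\langle v_k,z-p_k\rangle\ge0\text{ whenever }0\le k<N,\ k+1\equiv i\bmod3\}\qquad(i=1,2,3).$$

For $0\le j,k<N$ with $l:=k-j\in3\mathbb Z$, a direct computation gives

$$2\langle v_k,p_j\rangle=q^{k+j}\big(qD(l)-\delta\gamma(l)\big),\qquad D(l):=\gamma(l+1)-\gamma(l-1)=2\int_{1/(2N)}^1\frac{\sin(lt)}t\,dt .$$

In particular, $2\langle v_k,p_k\rangle\le-7q^{2k}$. The sine integral satisfies $1\le\operatorname{Si}(x)\le2$ for $x\ge3$, and $0\le\operatorname{Si}(x)\le x$ for $x\ge0$. Thus $1\le D(l)\le4$ for multiples $l$ of $3$ in $[3,N]$, and $D$ is odd. It follows that

$$2\langle v_k,p_j\rangle\ge q^{k+j}(q-\tfrac12)>0\quad(j<k),\qquad2\langle v_k,p_j\rangle\ge-\tfrac92q^{2k}\quad(j>k).$$

In all cases $\langle v_k,p_j-p_k\rangle\ge0$, so $p_j\in C_{j+1}$. Moreover, $p_j$ is the projection of $y_j$ onto a half-space containing $C_{j+1}$. Hence $y_{j+1}=R_{C_{j+1}}(y_j)$ for $j<N$.

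It remains to find the ball. We have

$$-\langle v_k,u\rangle=q^k(1-q)\sqrt\Lambda\ge\frac{q^k}{12\sqrt\Lambda},\qquad\|v_k\|\le14q^k\sqrt\Lambda .$$

In particular $v_k\ne0$, so $y_k$ is infeasible for $k<N$. Put $c:=-\sqrt\Lambda\,u$ and $r:=1/(168\sqrt\Lambda)$. Every $z\in B(c,r)$ satisfies $\langle v_k,z\rangle\ge0>\langle v_k,p_k\rangle$, and so lies in all three sets. Finally, $\|y_0-c\|\le8\sqrt\Lambda=1344\Lambda r$, as asserted.

For large $\kappa$, the choice $N=\lfloor e^{\kappa/1344}/2\rfloor$ gives $3N_3(\kappa)\ge N$. Adding copies of the whole space shows that $N_m(\kappa)\ge N_3(\kappa)\ge N_2(\kappa)\ge1$ for all $m\ge3$ and $\kappa\ge2$. This completes the proof of Theorem 3.3.

**Remark 4.3.** Both examples use a dimension that grows with $\kappa$, so smaller bounds may hold in a fixed dimension. We have not optimized the exponent $11$, and we do not know whether $N_2(\kappa)=O(\kappa^2)$. We make no claim of optimality for the dependence on $m$.

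## References

[1] Ya.I. Alber, A.N. Iusem and M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Program.* 81 (1998) 23–35.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H.H. Bauschke and M.N. Dao, On the finite convergence of the Douglas–Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces, *SIAM J. Optim.* 27 (2017) 507–537.

[4] H.H. Bauschke, M.N. Dao, D. Noll and H.M. Phan, On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces, *J. Global Optim.* 65 (2016) 329–349.

[5] H.H. Bauschke, C. Wang, X. Wang and J. Xu, On the finite convergence of a projected cutter method, *J. Optim. Theory Appl.* 165 (2015) 901–916.

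[6] R.E. Bruck, Jr., On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.* 61 (1977) 159–164.

[7] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Math. Oper. Res.* 5 (1980) 388–414.

[8] L.G. Gubin, B.T. Polyak and E.V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.* 7 (1967) 1–24.

[9] V. Guigues, R. Behling and A. Henarejos, Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination, arXiv:2610.13713, 2026.

[10] H. Iiduka, On an ergodic method for a convex optimization problem over the fixed point set, *Pacific J. Optim.* 6 (2010) 187–199.

[11] V.I. Kolobov, S. Reich and R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, arXiv:2102.00471, 2021.

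[12] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970) 43–68.

[13] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979) 964–979.

[14] T.S. Motzkin and I.J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954) 393–404.

[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] A.B.J. Novikoff, On convergence proofs for perceptrons, in *Proceedings of the Symposium on the Mathematical Theory of Automata*, Polytechnic Institute of Brooklyn, 1962, pp. 615–622.

[17] G. Pierra, Decomposition through formalization in a product space, *Math. Program.* 28 (1984) 96–115.

[18] J.E. Spingarn, A primal-dual projection method for solving systems of linear inequalities, *Linear Algebra Appl.* 65 (1985) 45–62.

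[19] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms for Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor and S. Reich (eds.), Elsevier, New York, 2001, pp. 473–504.
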